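# Location-Derived Pairwise Secret Keys for Many Users with Collusion: High-Resolution Capacity via Rigid Motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ mobile users in $\mathbb R^D$, $m>D\ge2$, who measure ranges with noise level $\sigma$ and angles with noise level $\tau=\sigma^\beta$. All pairs generate keys of equal rate by public discussion. Each key must be individually secret from any $t\ge1$ other users, who collude but follow the protocol. For $t<D$ and $1/2\le\beta<1$, we show that the capacity as $\sigma\to0$ is $(\kappa+o(1))\log(\tau/\sigma)$, with an explicit $\kappa$ that grows like $m/(t+1)$. In the plane, $\kappa=(m^2-3m+3)/(2m-3)$. In the same regime we find the least public rate that attains $\kappa$ and, in two and three dimensions, the whole first-order tradeoff between key rate and public rate. For $0\le\beta<1/2$ our bounds differ by a factor of at most two. If the keys must be jointly secret, the pre-log is instead of order $1/m$, and we determine it exactly.

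## I. Introduction

Users with correlated observations can distill secret keys by public discussion [1]–[3]. In pairwise key agreement [4], every pair needs its own key, and the adversaries are the other users. Gungor, Chen and Koksal [5] proposed the distance between two mobile nodes as the source, and showed that it has pre-log one against an eavesdropper without angle measurements. Salimi and Papadimitratos [6] combined the two ideas and gave bounds for three users who measure ranges and angles. Both [5] and [6] leave larger networks for future study.

We ask whether a larger crowd makes the key of each pair longer or shorter. There are two reasons to expect shorter keys. Every new user is a new adversary, and the $\binom m2$ distances have fewer than $Dm$ degrees of freedom. Nevertheless, under the secrecy criterion of [6] and with fewer than $D$ colluders, the pre-log of *all* the keys grows linearly in $m$. Extracting each key from the distance between its two owners, as in [6], therefore loses a factor of order $m$. We obtain the exact pre-log when $\tau=\sigma^\beta$ with $1/2\le\beta<1$.

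The closest idea is the key predistribution scheme of Blom [7] and Blundo et al. [8], in which a trusted dealer hands out structured shares. Designed predistribution is also studied in [9], and key distribution over the private links of a network in [10]. Our users have neither a dealer nor private links. We observe that infinitesimal rigid motions form a scheme of Blom's type, and prove that ranging data can be converted into it with no first-order loss of total correlation. The proof uses the theory of non-commutative rank [11]. The multiple-key outer bound of [12] assumes mutually independent keys, so we also need a different converse.

Section II defines the problem and Section III gives an outer bound for general sources. Section IV contains the capacity results, Section V evaluates them, and Section VI concludes. All proofs are in the Appendices.

## II. Preliminaries

Let $\mathcal M=\{1,\dots,m\}$ and $1\le t\le m-2$. User $i$ observes $X_i^n$, where $(X_1,\dots,X_m)$ is i.i.d. over $n$ time slots. Let $V_i$ consist of $X_i^n$ and the user's independent private randomness.

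The users take turns on a noiseless public channel, for any finite number of rounds. Each message is a finite-valued function of the sender's $V_i$ and the earlier messages. The messages of user $i$ form $F_i$, and $F$ is the whole transcript. For $i<j$, user $i$ computes a key $K_{ij}$ of $\lceil nR\rceil$ bits from $(V_i,F)$, and user $j$ computes $\hat K_{ij}$ from $(V_j,F)$. A *coalition* is a set $A$ of $t$ users.

**Definition 1.** The rate $R$ is achievable with public rate $R_{\rm p}$ if, for every $\varepsilon>0$ and all large $n$, some protocol satisfies

$$\Pr\{K_{ij}\ne\hat K_{ij}\}\le\varepsilon\quad\text{for all }i<j,\tag{1}$$

$$H(K_{ij}\mid V_A,F)\ge\lceil nR\rceil-\varepsilon\quad\text{for all coalitions }A\text{ and }i,j\notin A,\tag{2}$$

$$H(F_i)\le nR_{\rm p}\quad\text{for all }i.\tag{3}$$

The supremum of achievable rates is $C(R_{\rm p})$. We write $C(\infty)$ when (3) is dropped.

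For $m=3$, condition (2) is the secrecy requirement of [6], with uniformity of the key included. It protects each key individually, as in Blom's scheme, and does not make the keys mutually independent. The next definition covers applications that need more.

**Definition 2.** The capacity $C_{\rm joint}$ is defined like $C(\infty)$, with (2) replaced by

$$H\big((K_{ij})_{i,j\notin A}\mid V_A,F\big)\ge\binom{m-t}{2}\lceil nR\rceil-\varepsilon\quad\text{for all coalitions }A.$$

For $S=\{i_1,\dots,i_s\}$, the conditional total correlation is

$$\mathrm{TC}(X_S\mid Z)=\sum_{a=2}^s I(X_{i_a};X_{i_1},\dots,X_{i_{a-1}}\mid Z).$$

We also put

$$e_k(s)=\sum_{a=1}^s\min\{a-1,k\},\qquad e_k=e_k(m)=km-\binom{k+1}2 .$$

Note that $e_k$ is the number of pairs that meet a given set of $k$ users.

## III. An Outer Bound for General Sources

**Theorem 1.** *Let $Z$ be a discrete random variable of finite entropy, jointly distributed with the source. For every set $S$ of $s\ge2$ users,*

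$$C(R_{\rm p})\le\frac{\mathrm{TC}(X_S\mid Z)+(m-s)R_{\rm p}}{e_{t+1}(s)}+\max_{|A|=t}H(Z\mid X_A).\tag{4}$$

*For $S=\mathcal M$ the term containing $R_{\rm p}$ is absent, and the bound applies to $C(\infty)$.*

*Proof:* See Appendix A.

*Remark 1.* The bound combines known devices: the monotonicity of total correlation under discussion [3], [13], a charge for the messages of users outside $S$ as in [14], and a charge for disclosing $Z$ as in [15]. The denominator comes from a chain-rule argument like the storage bound of [8].

## IV. Pairwise Keys from Localization

Let $m>D\ge2$. The configuration $x=(x_1,\dots,x_m)\in(\mathbb R^D)^m$ is i.i.d. over time, has a density, and satisfies $\mathbb E|x|<\infty$. The Gaussian locations used in [6] are an example. Let $d_{ij}=|x_i-x_j|$, and let $\phi_{i,jl}$ be the angle at user $i$ between users $j$ and $l$. The observation $X_i$ consists of

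$$\tilde d_{ij}=d_{ij}+\sigma\xi_{ij},\qquad \tilde\phi_{i,jl}=\phi_{i,jl}+\tau\xi_{i,jl}\tag{5}$$

for all $j\ne i$ and all pairs $\{j,l\}$ not containing $i$. The $\xi$'s are standard Gaussian, independent of each other and of $x$.

We fix $0\le\beta<1$, set $\tau=\sigma^\beta$, and let $\sigma\to0$ with everything else fixed. Rates are measured against $L=\log(\tau/\sigma)$. For $t<D$, define

$$\kappa=\frac{m(m-1)-e_D}{e_{t+1}},\qquad g=m-1-(t+1)\kappa.\tag{6}$$

### A. Unlimited public channel

**Theorem 2.**

*(a) If $t<D$ and $\beta\ge1/2$, then $C(\infty)=\kappa L+o(L)$.*

*(b) If $t<D$ and $\beta<1/2$, then $\frac{\kappa}{2(1-\beta)}L-o(L)\le C(\infty)\le\kappa L+o(L)$.*

*(c) If $t\ge D$, then $C(\infty)=o(L)$.*

*Proof:* See Appendices B–D.

The idea is easiest to see in the plane. Suppose that the approximate positions $p_i$ are public, and that each user privately knows its own velocity $v_i$ in a random infinitesimal rigid motion. Such a motion preserves distances, so

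$$\langle p_i-p_j,v_i\rangle=\langle p_i-p_j,v_j\rangle .$$

Users $i$ and $j$ both know this number. A third user does not, because it cannot detect a rotation about its own position.

A rigid motion leaves no trace in the ranges. However, if the velocity of each user $i$ is scaled by a public weight $\lambda_i$, then $d_{ij}^2/2$ changes at rate $(\lambda_i-\lambda_j)\langle p_i-p_j,v_i\rangle$. All the changes seen by user $i$ then depend on $v_i$ alone. In our scheme, each user keeps the component of a block of its range data that is a superposition of such patterns, and publishes the rest. The main step is to show that the weights can be chosen so that (4) is met.

### B. Rate-limited public channel

**Theorem 3.** *Let $t<D$, $\beta\ge1/2$ and $r>0$. Then $C(rL)=\kappa L+o(L)$ if and only if $r\ge g$. If moreover $t\ge D-2$, which is automatic for $D\le3$, then*

$$C(rL)=\min\Big\{1+\frac{(m-D)\,r}{\binom D2},\ \kappa\Big\}L+o(L).\tag{7}$$

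*Proof:* See Appendices B–D.

*Remark 2.* In the plane, $g=(m-3)/(2m-3)$. Below this rate, one more public bit from each user adds $m-2$ bits to each of the $\binom m2$ keys, to first order.

### C. Jointly secret keys

**Theorem 4.** *For $t<D$ and every $0\le\beta<1$,*

$$C_{\rm joint}=\kappa_{\rm joint}L+o(L),\qquad \kappa_{\rm joint}=\frac{e_D-e_t}{\binom{m-t}2}.$$

*Proof:* See Appendix E.

## V. Numerical Results

The table evaluates the formulas above. They are limits for fixed $m$, and the $o(L)$ terms are not claimed to be uniform in $m$.

| $m$ | 3 | 4 | 5 | 10 | 50 |
|---|---|---|---|---|---|
| $\kappa$ ($D=2$, $t=1$) | 1 | 1.40 | 1.86 | 4.29 | 24.26 |
| $g$ ($D=2$, $t=1$) | 0 | 0.20 | 0.29 | 0.41 | 0.48 |
| $\kappa_{\rm joint}$ ($D=2$, $t=1$) | 1 | 0.67 | 0.50 | 0.22 | 0.04 |
| $\kappa$ ($D=3$, $t=1$) | – | 1.20 | 1.57 | 3.88 | 23.77 |
| $\kappa$ ($D=3$, $t=2$) | – | 1 | 1.22 | 2.75 | 16.01 |

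For three users the two secrecy notions coincide, and the reciprocal distances used in [6] give the optimal pre-log. With a fourth user in the plane, all six keys are already 40% longer.

## VI. Conclusion

Against fewer than $D$ colluders, a larger network raises the pre-log of individually secret location keys linearly in $m$, and lowers that of jointly secret keys like $1/m$. Against $D$ colluders the pre-log is zero. The exact constant in Theorem 2(b) remains open. In that range our scheme publishes the distances to precision $\sqrt\sigma$ in order to linearize the geometry, which is more than a coalition already knows.

## Appendix A

### Proof of Theorem 1

Assume that $\mathrm{TC}(X_S|Z)$ is finite, and fix a protocol satisfying (1)–(3). Let $\mu$ be one message, and let $W$ consist of $Z^n$ and the earlier messages. The chain rule gives

$$\mathrm{TC}(V_S|W,\mu)-\mathrm{TC}(V_S|W)=I(\mu;V_S|W)-\sum_{i\in S}I(\mu;V_i|W).$$

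If the sender is in $S$, the right side is at most zero. Otherwise it is at most the entropy of $\mu$ given the sender's earlier messages. Summing over the messages,

$$\mathrm{TC}(V_S|Z^n,F)\le n\,\mathrm{TC}(X_S|Z)+n(m-s)R_{\rm p}.\tag{8}$$

Relabel the users so that $S=\{1,\dots,s\}$, and write $\delta_n$ for terms of order $1+n\varepsilon$. Fix $a\in S$ and let $c=\min\{a-1,t+1\}$. The keys $K_{1a},\dots,K_{ca}$ can be estimated both from $(V_a,F)$ and from $(V_1,\dots,V_{a-1},F)$. By Fano's inequality,

$$I(V_a;V_1,\dots,V_{a-1}|Z^n,F)\ge\sum_{j=1}^cH(K_{ja}\mid K_{1a},\dots,K_{j-1,a},Z^n,F)-\delta_n .$$

For each $j\le c$, choose a coalition $A$ that contains $1,\dots,j-1$ and avoids $j$ and $a$. It can estimate the keys in the conditioning. Hence the $j$th term is at least

$$H(K_{ja}|V_A,Z^n,F)-\delta_n\ge nR-nH(Z|X_A)-\delta_n .$$

As $a$ ranges over $S$ there are $e_{t+1}(s)$ such terms. Combine this with (8), divide by $n$, and let $n\to\infty$ and $\varepsilon\to0$. ∎

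## Appendix B

### Geometry and entropy estimates

For $k\le D$, identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^D$. Call a configuration $p$ *general* if, for every $k\le D$, the projections onto $\mathbb R^k$ of any $k+1$ of its points are affinely independent. General configurations form an open set of full measure.

Let $\mathcal Y=\mathbb R^{m(m-1)}$ be the space of arrays $(y_{ij})_{i\ne j}$. For general $p$, define

$$E(v)_{ij}=\langle p_i-p_j,v_i-v_j\rangle,\qquad \mathcal C_k=\{E(v):v\in(\mathbb R^k)^m\}\subseteq\mathcal C_D\subseteq\mathcal Y .$$

The following is a standard fact of rigidity theory [16].

**Lemma 1.** *We have $\dim\mathcal C_k=e_k$. For any set $S$ of $k$ users, the entries indexed by the $e_k$ pairs meeting $S$ are coordinates on $\mathcal C_k$.*

*Proof:* Let $q_i$ be the projection of $p_i$ onto $\mathbb R^k$, and order the users with $S$ first. These pairs join the $a$th user to $\min\{a-1,k\}$ earlier users, along linearly independent directions in $\mathbb R^k$. So the $e_k$ entries form a block triangular system of independent functionals of $v$. On the other hand, the kernel of $E$ contains the rigid motions $v_i=\Omega q_i+b$ with $\Omega$ skew-symmetric. These form a space of dimension $\binom{k+1}2=km-e_k$. ∎

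Write $[u]_\epsilon=\lfloor u/\epsilon\rfloor$, coordinatewise. An integer variable $J$ has entropy at most $\log(1+\mathbb E|J|)+O(1)$. Hence, if $u\in\mathbb R^a$ and $\hat u$ is a function of $W$,

$$H([u]_\epsilon\mid W)\le a\log\big(1+\mathbb E|u-\hat u|/\epsilon\big)+O(1).\tag{9}$$

We also need an information dimension formula in the spirit of [17]. Suppose that $\psi$ takes values in $\mathbb R^a$, is smooth with Jacobian of constant rank $b$ on an open set of full measure, and satisfies $\mathbb E|\psi(x)|<\infty$. Then, as $\epsilon\to0$,

$$H([\psi(x)]_\epsilon)=(b+o(1))\log(1/\epsilon).\tag{10}$$

To see this, take a compact subset of that open set which has probability at least $1-\eta$ and on which the density is bounded. By the constant rank theorem, its image meets $O(\epsilon^{-b})$ cells, each of conditional probability $O(\epsilon^b)$. The entropy conditioned on this subset is thus $b\log(1/\epsilon)+O(1)$. By (9), the complement contributes at most $\eta a\log(1/\epsilon)+O(1)$. Now let $\eta\to0$.

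Let $\mathbf d$ and $\boldsymbol\phi$ be the vectors of all true distances and angles, and put $Z_\epsilon=[\mathbf d]_\epsilon$. For a set $\mathcal E$ of pairs, $\mathbf d_{\mathcal E}$ is the corresponding subvector. For a set $S$ of users, $\mathbf d_S$ is the subvector for the pairs meeting $S$.

**Lemma 2.**

*(a) For $|S|\ge D$ and $\epsilon\in\{\sigma,\sqrt\sigma,\tau\}$, both $H(Z_\epsilon)$ and $H([\mathbf d_S]_\epsilon)$ equal $e_D\log(1/\epsilon)+o(L)$.*

*(b) If all pairs in $\mathcal E$ meet one set of $D$ users, then $H([\mathbf d_{\mathcal E}]_\sigma|Z_\tau)=|\mathcal E|L+o(L)$.*

*(c) $H(Z_\tau|X_i)=O(1)$ for every $i$.*

*(d) If $W$ has finite entropy and $H(Z_\tau|W)=O(1)$, then for every $S$,*

$$h(X_S|W)-h(X_S|x)\le H([\mathbf d_S]_\sigma|W)+o(L).$$

*Proof:* (a) The differential of $d_{ij}$ at $p$ is $E(v)_{ij}/|p_i-p_j|$. Apply Lemma 1 and (10). When $\epsilon=\tau=1$, both entropies are constants.

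(b) Given $Z_\tau$, each pair contributes at most $L+O(1)$. By (a), the $e_D$ pairs meeting the given set together contribute at least $e_DL-o(L)$. Both bounds for $\mathcal E$ follow.

(c) User $i$ measures its own distances, and estimates $d_{jl}$ by the modulus $|\tilde d_{ij}-\tilde d_{il}\exp(\sqrt{-1}\,\tilde\phi_{i,jl})|$. The error is at most $\sigma|\xi_{ij}|+\sigma|\xi_{il}|+\tau d_{il}|\xi_{i,jl}|$, which has mean $O(\tau)$. Apply (9).

(d) If $\tilde u=u+\epsilon\xi\in\mathbb R^a$ with $\xi$ standard Gaussian, then by (9),

$$h(\tilde u|W)\le H([\tilde u]_\epsilon|W)+a\log\epsilon\le H([u]_\epsilon|W)+h(\epsilon\xi)+O(1).$$

Apply this to the ranges and to the angles. It remains to show that $H([\boldsymbol\phi]_\tau|Z_\tau)=o(L)$. At general configurations the angles are smooth functions of the distances. So $(\mathbf d,\boldsymbol\phi)$ and $\mathbf d$ have the same rank, and (10) gives the claim. ∎

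### Converse parts of Theorems 2 and 3

The $X_i$ are independent given $x$. Hence

$$\mathrm{TC}(X_S|Z_\epsilon)=\sum_{i\in S}I(x;X_i|Z_\epsilon)-I(x;X_S|Z_\epsilon).$$

By Lemma 2(b,d), $I(x;X_i|Z_\tau)\le(m-1)L+o(L)$. For $s\ge D$, Lemma 2(b) and $H([\mathbf d_S]_\sigma|X_S)=O(1)$ give $I(x;X_S|Z_\tau)\ge e_DL-o(L)$. Thus

$$\mathrm{TC}(X_S|Z_\tau)\le\big(s(m-1)-e_D\big)L+o(L).$$

Apply Theorem 1 with $Z=Z_\tau$. Its last term is $O(1)$ by Lemma 2(c). For $t<D$, the choice $s=m$ gives $C(\infty)\le\kappa L+o(L)$, and the choice $s=D$ gives

$$C(rL)\le\frac{\binom D2+(m-D)r}{e_{t+1}(D)}\,L+o(L).\tag{11}$$

The coefficient in (11) increases strictly with $r$. It equals $\kappa$ at $r=g$, because

$$e_{t+1}=e_{t+1}(D)+(t+1)(m-D),\qquad \binom D2+(m-D)(m-1)=m(m-1)-e_D .$$

If $t\ge D-2$, then $e_{t+1}(D)=\binom D2$. This proves the converse parts of Theorem 3.

Finally, Lemma 2(d) gives $I(x;X_i|Z_\sigma)=o(L)$, so

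$$\mathrm{TC}(X_{\mathcal M}|Z_\sigma)=o(L).\tag{12}$$

If $t\ge D$, then $H(Z_\sigma|X_A)=o(L)$ by Lemma 2(a). Theorem 1 with $Z=Z_\sigma$ proves Theorem 2(c). ∎

## Appendix C

### Linear schemes from rigid motions

Let $t<D$, and fix a general configuration $p$. We first solve a noiseless linear problem. The data are $T$ arrays $y=(y^1,\dots,y^T)\in\mathcal Y^T$, and user $i$ holds their $i$th rows, denoted $y_i\in\mathbb R^{T(m-1)}$.

**Definition 3.** A *$(T,N,M)$ linear scheme* consists of linear public messages $f_i(y_i)\in\mathbb R^M$ and linear raw keys $w_{ij}(y_i)\in\mathbb R^N$, $i<j$, with the following properties, where $f=(f_1,\dots,f_m)$.

- **(L1)** On $\mathcal C_D^T$, the raw key $w_{ij}$ is a linear function of $(y_j,f)$.
- **(L2)** For each coalition $A$ and $i,j\notin A$, there is an $N$-dimensional subspace $\mathcal H\subseteq\mathcal C_D^T$ on which $y_A$ and $f$ vanish and $w_{ij}$ is injective.

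**Proposition 1.** *There is a linear scheme with $(N/T,M/T)=(\kappa,g)$, and one with $(N/T,M/T)=(1,0)$. Near any general configuration, $T$ can be taken constant, and all the maps and subspaces in Definition 3 continuous in $p$.*

The proof needs two lemmas. For a space $\mathcal Z$ of symmetric arrays, let $\mathcal Z_i$ be the space of their $i$th rows.

**Lemma 3.** *For $k\le D$ and every subspace $\mathcal Z\subseteq\mathcal C_k$,*

$$\dim\mathcal Z\le\frac{e_k}{m(m-1)}\sum_i\dim\mathcal Z_i .$$

*Proof:* Regard the entries as functionals on $\mathcal Z$. In each row $i$, mark $\dim\mathcal Z_i$ entries that span the row. Draw distinct users $i_1,\dots,i_k$ uniformly at random. List the marked entries of their rows, omitting every $(i_a,i_b)$ with $b<a$.

By symmetry, an omitted entry equals an entry of an earlier row. By induction the list spans all $k$ rows, so by Lemma 1 its length is at least $\dim\mathcal Z$. Given $i_a$, each marked entry of that row is listed with probability $(m-a)/(m-1)$. Take expectations and use $\sum_{a=1}^k(m-a)=e_k$. ∎

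From now on $k=t+1$. For $\lambda\in\mathbb R^m$, write $z\lambda$ for the array $(z_{ij}\lambda_j)$.

**Lemma 4.** *There are integers $T,N$ with $N/T=\kappa$, and vectors $\lambda^{ab}\in\mathbb R^m$ for $a\le T$ and $b\le N$, such that the following map is bijective:*

$$\Psi:\mathcal C_k^N\to(\mathcal Y/\mathcal C_D)^T,\qquad \Psi(z^1,\dots,z^N)^a=\sum_bz^b\lambda^{ab}\bmod\mathcal C_D .$$

*Proof:* We use the following theorem on non-commutative rank [11, Theorem 1.5]. Let $\mathcal B$ be a linear space of real square matrices, and let $\mathcal B(U)$ be the span of the images of a subspace $U$. If $\dim\mathcal B(U)\ge\dim U$ for all $U$, then for some $c$ there is an invertible $c\times c$ block matrix with all blocks in $\mathcal B$.

Let $\mathcal L$ be the space of maps $\mathcal C_k\to\mathcal Y/\mathcal C_D$ of the form $z\mapsto z\lambda$. We claim that

$$\dim\mathcal L(\mathcal Z)\ge\kappa\dim\mathcal Z\quad\text{for every subspace }\mathcal Z\subseteq\mathcal C_k.\tag{13}$$

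The arrays $z\lambda$ with $z\in\mathcal Z$ span the space $\mathcal W$ of all arrays whose $j$th column lies in $\mathcal Z_j$ for every $j$. Its dimension is $\omega=\sum_j\dim\mathcal Z_j$. The elements of $\mathcal W\cap\mathcal C_D$ are symmetric, so their $j$th rows also lie in $\mathcal Z_j$. Apply Lemma 3 first to $\mathcal W\cap\mathcal C_D\subseteq\mathcal C_D$ and then to $\mathcal Z\subseteq\mathcal C_k$:

$$\dim\mathcal L(\mathcal Z)=\omega-\dim(\mathcal W\cap\mathcal C_D)\ge\frac{m(m-1)-e_D}{m(m-1)}\,\omega\ge\frac{m(m-1)-e_D}{e_k}\dim\mathcal Z .$$

This proves (13).

Put $T_0=e_k$ and $N_0=m(m-1)-e_D$. Let $\mathcal B$ be the space of $T_0\times N_0$ block matrices with blocks in $\mathcal L$. These matrices are square, of size $T_0N_0$. Given $U\subseteq\mathcal C_k^{N_0}$, let $\mathcal Z$ be the span of all components of its elements. Then $U\subseteq\mathcal Z^{N_0}$ and $\mathcal B(U)=\mathcal L(\mathcal Z)^{T_0}$. By (13),

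$$\dim\mathcal B(U)\ge N_0\dim\mathcal Z\ge\dim U .$$

The quoted theorem gives $\Psi$, with $T=cT_0$ and $N=cN_0$. ∎

*Proof of Proposition 1:* For $u_i=(u_i^1,\dots,u_i^N)\in(\mathbb R^k)^N$, define $B_iu_i\in\mathbb R^{T(m-1)}$ by

$$(B_iu_i)^a_j=\sum_b(\lambda_i^{ab}-\lambda_j^{ab})\langle p_i-p_j,u_i^b\rangle .$$

Let $Bu\in\mathcal Y^T$ have rows $B_iu_i$, and let $u^b=(u^b_i)_{i\in\mathcal M}$. The identity

$$(\lambda_i-\lambda_j)\langle p_i-p_j,v_i\rangle=\langle p_i-p_j,\lambda_iv_i-\lambda_jv_j\rangle-E(v)_{ij}\lambda_j$$

shows that

$$Bu\equiv-\Psi\big(E(u^1),\dots,E(u^N)\big)\pmod{\mathcal C_D^T}.\tag{14}$$

Each $B_i$ is injective. Indeed, suppose that $B_iu_i=0$, and set $u_j=0$ for $j\ne i$. By (14), every $E(u^b)$ vanishes. So $u_i^b\in\mathbb R^k$ is orthogonal to all $p_i-p_j$, and is therefore zero.

User $i$ decomposes its data as $y_i=B_iu_i+y_i'$, with $y_i'$ orthogonal to the image of $B_i$. Its message $f_i$ is the coordinate vector of $y_i'$ in an orthonormal basis of that complement. Thus $M=T(m-1)-kN=Tg$. The raw keys are

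$$w_{ij}=\big(\langle p_i-p_j,u_i^b\rangle\big)_{b\le N}.$$

*Property (L1).* If $y\in\mathcal C_D^T$, then (14) gives $(E(u^b))_b=\Psi^{-1}(y'\bmod\mathcal C_D^T)$, which is a linear function of $f$. User $j$ therefore obtains

$$w_{ij}^b=\langle p_i-p_j,u_j^b\rangle+E(u^b)_{ij}.$$

*Property (L2).* Let $q_l$ be the projection of $p_l$ onto $\mathbb R^k$. The points $q_l$ with $l\in A$ span a flat of codimension two. Let $\Pi$ be the projection onto the two-dimensional subspace orthogonal to it, and let $J$ be a quarter turn of that subspace. Fix $a\in A$ and put $v_l=J\Pi(q_l-q_a)$.

This is a rigid motion that vanishes on $A$. Moreover

$$\langle p_i-p_j,v_i\rangle=-\langle\Pi(q_j-q_a),J\Pi(q_i-q_a)\rangle\ne0,$$

because the $k+1$ points indexed by $A\cup\{i,j\}$ are affinely independent. Take

$$\mathcal H=\{B(c_1v,\dots,c_Nv):c\in\mathbb R^N\}.$$

This space lies in $\mathcal C_D^T$ by (14). On it, $y_A=0$, $f=0$, and $w_{ij}$ is a fixed nonzero multiple of $c$.

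*The second scheme.* Take $T=N=1$, $M=0$ and $w_{ij}=y_{ij}$. Property (L1) holds by symmetry. For (L2), let $v_i$ be the component of $p_i-p_j$ orthogonal to all $p_i-p_a$ with $a\in A$. It is nonzero because $t<D$. Put $v_l=0$ for $l\ne i$, and let $\mathcal H$ be spanned by $E(v)$.

*Continuity.* The spaces $\mathcal C_k$ and $\mathcal C_D$ have constant dimension and vary continuously with $p$. So $\Psi$ remains bijective nearby, with the same weights, and all the choices above can be made locally continuous. ∎

## Appendix D

### Achievability parts of Theorems 2 and 3

We use two standard properties of random binning [18], [19]. We include the argument because our side information is continuous.

**Lemma 5.** *Let $(W_1,\dots,W_c,U)$ be an i.i.d. source, where the $W_a$ are integer vectors with finite mean and $U$ is arbitrary. On average over the binnings, the following hold.*

*(a) $W_1^n$ can be recovered with exponentially small error probability from $U^n$ and a random bin index of any rate above $H(W_1|U)$.*

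*(b) Let $\mu$ be jointly distributed with the source and take at most $2^{nR_0}$ values. Apply fresh independent random binnings of rate $R$ to the $W_a^n$. Suppose that $|\mathcal E|R+R_0<H(W_{\mathcal E}|U)$ for all nonempty $\mathcal E\subseteq\{1,\dots,c\}$. Then the tuple of indices is exponentially close in variational distance to being uniform and independent of $(U^n,\mu)$.*

*Proof:* Finite mean and Hölder's inequality give $\sum_wP(w)^{1-s}<\infty$ for small $s>0$. Hence Chernoff bounds apply to $-\log P(W_{\mathcal E}|U)$, and typical set decoding gives (a).

For (b), fix a small $\delta>0$. Discard the exponentially unlikely event that $P(w_{\mathcal E}^n|u^n)>2^{-n(H(W_{\mathcal E}|U)-\delta)}$ for some $\mathcal E$. Let $Q$ be the number of bins. Given $u^n$, consider the remaining probability of a fixed tuple of indices and a fixed value of $\mu$. Its mean over the binnings does not depend on the tuple. Grouping pairs of sequences by the set $\mathcal E$ on which they agree bounds its variance by

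$$Q^{-2c}P(\mu|u^n)\,\theta_n,\qquad \theta_n=\sum_{\mathcal E\ne\emptyset}Q^{|\mathcal E|}2^{-n(H(W_{\mathcal E}|U)-\delta)}.$$

The standard deviations, summed over all tuples and all $\mu$, total at most $(2^{nR_0}\theta_n)^{1/2}$. This is exponentially small. ∎

One deterministic choice of binnings serves finitely many decoders and coalitions at once. Keys have $O(n)$ bits, so exponentially small errors and variational distances imply the entropy conditions in Definitions 1 and 2.

Put $\rho=\min\{\tau,\sqrt\sigma\}$ and $L'=\log(\rho/\sigma)$. Take either scheme of Proposition 1, and write $(\kappa_0,g_0)=(N/T,M/T)$. We show that it yields key rate $\kappa_0L'-o(L)$, and that for $\beta\ge1/2$ the public rate is at most $g_0L+o(L)$.

**Step 1: agreeing on a coarse configuration.** Define

$$Y_{ij}=[\tilde d_{ij}]_\sigma,\qquad \bar d_{ij}=\sigma Y_{ij},\qquad G_{ij}=[\bar d_{ij}]_\rho .$$

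Each user conveys its row of $G^n$ to all the others by Lemma 5(a). This takes finite rate. If $\beta\ge1/2$, then $\rho=\tau$ and the rate is $O(1)$ by Lemma 2(c). From now on we treat $G^n$ as known to everybody.

By (9), $Y$ and $Z_\sigma$ determine each other up to entropy $O(1)$, and so do $G$ and $Z_\rho$. Lemma 2(a) then gives

$$H(Y|G)=e_DL'+o(L).\tag{15}$$

Lemma 2(d) gives $h(X_A|Y_A,G)\le h(X_A|x)+o(L)$. Also $h(X_A|Y)\ge h(X_A|x)-H(Y|x)$, and $H(Y|x)=O(1)$. Hence

$$I(Y;X_A\mid Y_A,G)=o(L).\tag{16}$$

**Step 2: linearization.** Fix $\eta>0$ and a compact set $\mathcal P$ of general configurations with probability at least $1-\eta$. By Proposition 1 and compactness, we can assign a scheme to every $p\in\mathcal P$ so that $T$, the linear maps, and the inverses of $w_{ij}|_{\mathcal H}$ are uniformly bounded. Constants below may depend on $\mathcal P$.

Call a value $\gamma$ of $G$ *good* if some $p\in\mathcal P$ satisfies $\big|\rho\gamma_{ij}-|p_i-p_j|\big|\le2\rho$ for all $i\ne j$, and fix one such $p=p(\gamma)$. There are finitely many good values. Since $\rho/\sigma\to\infty$, their total probability is at least $1-2\eta$ for small $\sigma$.

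In a slot with a good value, user $i$ computes row $i$ of

$$y_{ij}=\tfrac12\big(\bar d_{ij}^{\,2}-|p_i-p_j|^2\big).$$

Then $|y|=O(\rho)$. The map $Y_{ij}\mapsto y_{ij}/\sigma$ is uniformly bi-Lipschitz, because $\bar d_{ij}$ stays in a compact subinterval of $(0,\infty)$. Let $y^\perp$ be the component of $y$ orthogonal to $\mathcal C_D$, and put $y^\perp=0$ in the other slots. We claim that

$$H([y^\perp]_\sigma)=O(1).\tag{17}$$

Define $y^0$ like $y$, but with the true distances. Then $|y-y^0|=O(\sigma\nu^2)$, where $\nu=1+\max|\xi_{ij}|$. Let $\mathsf X$ and $\mathsf P$ be the matrices with rows $x_i-x_m$ and $p_i-p_m$, for $i<m$. With the convention $z_{ii}=0$, the formula

$$\Gamma(z)_{ij}=z_{im}+z_{jm}-z_{ij}$$

defines a linear bijection from symmetric arrays to symmetric matrices of size $m-1$. It sends $y^0$ to $\mathsf X\mathsf X^\top-\mathsf P\mathsf P^\top$, and $\mathcal C_D$ onto the matrices of the form $\mathsf P\mathsf V^\top+\mathsf V\mathsf P^\top$.

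Choose an orthonormal basis whose first $D$ vectors span the columns of $\mathsf P$. In this basis,

$$\mathsf P\mathsf P^\top=\begin{pmatrix}P_0&0\\0&0\end{pmatrix},\qquad \Gamma(y^0)=\begin{pmatrix}\Gamma_1&\Gamma_2\\\Gamma_2^\top&\Gamma_3\end{pmatrix},$$

where $P_0$ is uniformly positive definite. The space $\Gamma(\mathcal C_D)$ consists of the symmetric matrices whose lower right block is zero. Since $\mathsf X\mathsf X^\top$ has rank at most $D$, for small $y^0$ we have $\Gamma_3=\Gamma_2^\top(P_0+\Gamma_1)^{-1}\Gamma_2$. So the distance from $y^0$ to $\mathcal C_D$ is $O(|y^0|^2)$, and this bound is trivial when $y^0$ is not small.

Since $\rho^2\le\sigma$, it follows that

$$|y^\perp|=O\big(\sigma\nu^2+(\rho+\sigma\nu^2)^2\big)=O(\sigma\nu^4).$$

Now (9) proves (17).

**Step 3: one group of slots.** Fix a good $\gamma$ of positive probability and put

$$\alpha(\gamma)=H([y^\perp]_\sigma\mid G=\gamma)+\sum_{|A|=t}I(Y;X_A\mid Y_A,G=\gamma).$$

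By (16) and (17), $\sum_{\gamma\text{ good}}P(\gamma)\alpha(\gamma)=o(L)$.

Consider $T$ independent slots, each conditioned on $G=\gamma$, with data $\mathbf X,\mathbf Y,\mathbf y$. The users apply the linear scheme to $\mathbf y$ and publish $\bar f=[f]_\sigma$. This costs each user at most $ML'+O(1)$ bits. Put $\bar w_{ij}=[w_{ij}]_\sigma$.

By (L1), $w_{ij}$ is a bounded linear function of $(\mathbf y_j,f,\mathbf y^\perp)$. Therefore

$$H(\bar w_{ij}\mid\mathbf Y_j,\bar f)\le T\alpha(\gamma)+O(1).\tag{18}$$

For secrecy, take $\mathcal H$ from (L2), and let $\pi$ be the orthogonal projection of $\mathcal Y^T$ onto $\mathcal H^\perp$. Then $(\mathbf y_A,f)$ is a bounded linear function of $\pi\mathbf y$, and $\mathbf y$ is a bounded linear function of $(\pi\mathbf y,w_{ij})$. By (9),

$$H(\bar w_{ij}|\mathbf Y_A,\bar f)\ge H(\bar w_{ij}\mid[\pi\mathbf y]_\sigma)-O(1)\ge H(\mathbf Y)-H([\pi\mathbf y]_\sigma)-O(1).$$

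The vector $\pi\mathbf y-\mathbf y^\perp$ has norm $O(\rho)$ and lies in a fixed space of dimension $Te_D-N$. Hence

$$H([\pi\mathbf y]_\sigma)\le(Te_D-N)L'+H([\mathbf y^\perp]_\sigma)+O(1).$$

Both $\bar w_{ij}$ and $\bar f$ are functions of $\mathbf Y$. So replacing $\mathbf Y_A$ by $\mathbf X_A$ in the conditioning costs at most $I(\mathbf Y;\mathbf X_A|\mathbf Y_A)$. Altogether,

$$\tfrac1TH(\bar w_{ij}\mid\mathbf X_A,\bar f)\ge\kappa_0L'+H(Y|G=\gamma)-e_DL'-\alpha(\gamma)-O(1).\tag{19}$$

**Step 4: the keys.** For each good $\gamma$, form $\lfloor(1-\eta)nP(\gamma)/T\rfloor$ groups from the first slots with $G=\gamma$. There are enough slots except with exponentially small probability. Given any $G^n$ with enough slots, the groups are independent of each other and of the unused slots, and are distributed as in Step 3.

Within each class $\gamma$, reconcile all $\binom m2$ raw keys using Lemma 5(a) and (18). Then hash each raw key using Lemma 5(b) and (19), with $c=1$, $U=(\mathbf X_A,\bar f)$, and $\mu$ equal to all the reconciliation messages of the class. Every pair obtains at least

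$$\kappa_0L'+H(Y|G=\gamma)-e_DL'-m^2\alpha(\gamma)-O(1)$$

key bits per used slot. A class is skipped if this quantity is negative. By the independence just noted, the keys of the classes can be concatenated.

For every $\gamma$, we have $H(Y|G=\gamma)\le m^2L'+O(1)$. Averaging over the good values and using (15), the total key rate is at least

$$(1-\eta)\big((1-2\eta)\kappa_0-2\eta m^2\big)L'-o(L).$$

After Step 1, each user transmits at rate at most $g_0L'+o(L)$. Letting $\eta\to0$ proves the claim.

**Completion.** We have $L'=L$ for $\beta\ge1/2$, and $L'=L/(2(1-\beta))$ otherwise. The first scheme therefore gives the lower bounds in Theorem 2.

For Theorem 3, use the first scheme on a fraction $\theta\in[0,1]$ of the slots and the second scheme on the rest. If $\theta g<r$, constraint (3) holds for small $\sigma$, and the pre-log is $1+\theta(\kappa-1)$. If $r\ge g$, let $\theta\uparrow1$ to obtain $\kappa$. If $r<g$, let $\theta\uparrow r/g$. For $t\ge D-2$ this gives (7), since the coefficient in (11) is then the straight line through $(0,1)$ and $(g,\kappa)$. ∎

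## Appendix E

### Proof of Theorem 4

*Converse.* Fix a coalition $A$, and let $\mathbf K$ be the tuple of keys of the pairs outside it. By Fano's inequality and (8),

$$H(K_{ij}|Z_\sigma^n,F)\le I(V_i;V_j|Z_\sigma^n,F)+\delta_n\le n\,\mathrm{TC}(X_{\mathcal M}|Z_\sigma)+\delta_n .$$

Consequently,

$$H(\mathbf K|V_A,F)\le nH(Z_\sigma|X_A)+m^2n\,\mathrm{TC}(X_{\mathcal M}|Z_\sigma)+\delta_n .$$

Choose $S\supset A$ with $|S|=D$. The coalition knows $Z_\tau$ and $[\mathbf d_A]_\sigma$ up to entropy $O(1)$. Each of the other $e_D-e_t$ pairs meeting $S$ adds at most $L+O(1)$. By Lemma 2(a), the remaining pairs add $o(L)$. Thus $H(Z_\sigma|X_A)\le(e_D-e_t)L+o(L)$, and (12) completes the converse.

*Achievability.* Use $Y_{ij}=[\tilde d_{ij}]_\sigma$, $i<j$, as the raw keys. By (9), they can be reconciled at total rate $O(1)$.

Fix a coalition $A$ and a nonempty set $\mathcal E$ of pairs outside it. Choose $S\supset A$ of size $D$ uniformly at random. Exactly $e_D-e_t$ of the $\binom{m-t}2$ pairs outside $A$ meet $S$, so each does so with probability $\kappa_{\rm joint}$. Hence some $S$ meets at least $\kappa_{\rm joint}|\mathcal E|$ pairs of $\mathcal E$.

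Put $W=([\mathbf d_A]_\sigma,Z_\tau)$. Apply Lemma 2(b) to the pairs meeting $A$, with and without these pairs of $\mathcal E$. This gives

$$H([\mathbf d_{\mathcal E}]_\sigma\mid W)\ge\kappa_{\rm joint}|\mathcal E|L-o(L).$$

Lemma 2(d) gives $I(x;X_A|W)=o(L)$, and (9) gives $H([\mathbf d_{\mathcal E}]_\sigma|Y_{\mathcal E})=O(1)$. Therefore

$$H(Y_{\mathcal E}\mid X_A)\ge\kappa_{\rm joint}|\mathcal E|L-o(L).$$

For each coalition, apply Lemma 5(b) to the raw keys outside it, with $\mu$ equal to all the reconciliation messages. This yields jointly secret keys of rate $\kappa_{\rm joint}L-o(L)$. ∎

## References

[1] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[2] U. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

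[3] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[4] S. Salimi, M. Skoglund, M. Salmasizadeh and M. R. Aref, "Pairwise secret key agreement using the source common randomness," *Proc. ISWCS*, 2012.

[5] O. Gungor, F. Chen and C. E. Koksal, "Secret key generation via localization and mobility," arXiv:1112.2793.

[6] S. Salimi and P. Papadimitratos, "Pairwise secret key agreement based on location-derived common randomness," arXiv:1512.08652.

[7] R. Blom, "An optimal class of symmetric key generation systems," *Proc. EUROCRYPT*, 1984.

[8] C. Blundo, A. De Santis, A. Herzberg, S. Kutten, U. Vaccaro and M. Yung, "Perfectly-secure key distribution for dynamic conferences," *Proc. CRYPTO*, 1992.

[9] H. Zhou and A. El Gamal, "Network information theoretic security," arXiv:2001.05169.

[10] R. Sayyari and M. Langberg, "Secure (multiple) key-cast over networks: Multiple eavesdropping nodes," arXiv:2605.12209.

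[11] G. Ivanyos, Y. Qiao and K. V. Subrahmanyam, "Constructive non-commutative rank computation is in deterministic polynomial time," *Comput. Complexity*, vol. 27, 2018; arXiv:1512.03531.

[12] A. Gohari and G. Kramer, "Dependence balance and capacity bounds for multiterminal communication and wiretap channels," arXiv:2009.14814.

[13] N. J. Cerf, S. Massar and S. Schneider, "Multipartite classical and quantum secrecy monotones," *Phys. Rev. A*, vol. 66, 2002.

[14] C. Chan, M. Mukherjee, N. Kashyap and Q. Zhou, "Secret key agreement under discussion rate constraints," arXiv:1701.05008.

[15] R. Renner and S. Wolf, "New bounds in secret-key agreement: The gap between formation and secrecy extraction," *Proc. EUROCRYPT*, 2003.

[16] J. Graver, B. Servatius and H. Servatius, *Combinatorial Rigidity*, AMS, 1993.

[17] A. Rényi, "On the dimension and entropy of probability distributions," *Acta Math. Acad. Sci. Hungar.*, vol. 10, 1959.

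[18] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[19] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, 2014.
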